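# Disentanglement in Deep ReLU Networks: A Theory for Every Layer at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative, energy-efficient neurons specialise for single task factors when their responses are assumed to be linear. Without that assumption the statement is false, although simulations of deep ReLU networks continue to show specialised neurons. Here we prove that linearity need not be assumed once every weight carries an energy cost. We consider ReLU networks that map one nearly orthogonal mixture of factors to another, where the factors fill a box but may be arbitrarily dependent. If the activity cost is positive and below a threshold, then at every global optimum each neuron in each layer is an affine function of at most one factor. The threshold does not depend on the depth or the widths. For one hidden layer and independent symmetric factors we find the threshold exactly. We also show that the tolerated non-orthogonality has the optimal order, and that very deep networks entangle factors that take finitely many values.

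## 1 Introduction

Many neurons can be described by a single variable. In entorhinal cortex, some cells report position (Hafting et al., 2005) and others report displacement from objects (Høydal et al., 2019). Machine learning calls such representations disentangled, and both fields would like to know what produces them.

Whittington et al. (2023) proposed nonnegativity and energy efficiency. Their main result, which we call the *linear theorem*, concerns $k$ independent bounded factors mixed by a matrix with scaled orthonormal columns. Among nonnegative affine codes that reconstruct the mixture with a fixed read-out norm, those of least activity are disentangled. Later work relaxed the assumptions on the factors and the mixing, while keeping a single affine hidden layer (Dorrell et al., 2025; 2026).

The affine assumption matters. The corrigendum to Whittington et al. (2023) gives an entangled code, made of oppositely rectified (ON/OFF) neurons, that uses half the energy of the best affine code. Yet the same paper finds that five-layer ReLU networks trained on linear data disentangle in every layer. Why would a network that can rectify choose not to?

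In this work we answer this question for the weight and activity penalties used in those simulations. We 1) remove the affine assumption for one ReLU layer, under the original assumptions on the task; 2) locate the exact transition to entangled optima for symmetric factors; 3) prove disentanglement in **every layer of ReLU networks of any depth**, allowing dependent factors and inexact orthogonality; and 4) show how the conclusion fails when the hypotheses are dropped.

Earlier work, and the ideas we take from it, are discussed in Appendix A.2.

## 2 Nonlinear disentanglement with biological constraints

Let $e\in\mathbb R^k$, $k\ge2$, be a bounded random vector of task factors. A network receives $x=De$ and must output $y=D'e$. It has $L\ge1$ hidden layers of widths $n_1,\dots,n_L\ge k$. With $N=L+1$,

$$z_0=x,\qquad z_l=(W_lz_{l-1}+b_l)_+\quad(1\le l\le L),\qquad z_N=W_Nz_L+b_N .$$

The network is *exact* if $z_N=y$ almost surely. Over exact networks of the given architecture we minimise

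$$\mathcal L=\underbrace{\sum_{l=1}^{N}\|W_l\|_F^2}_{\text{weight energy}}+\beta\underbrace{\sum_{l=1}^{L}\mathbb E\|z_l\|^2}_{\text{activity energy}},\qquad\beta>0. \tag{1}$$

In the notation of Whittington et al. (2023), $\beta=\beta_{\rm activity}/\beta_{\rm weight}$. Their simulations charge for all weights, as (1) does, whereas the linear theorem constrains only the read-out. We call a network *linearly disentangled* if every hidden neuron is an affine function of at most one factor.

We begin with the task of the linear theorem. All proofs are in Appendix A.3.

**Theorem 1.** Let the factors be independent, each with mean $0$, variance $\sigma^2$, minimum $-a$ and maximum $a$. Let $D'=D$ have orthonormal columns, and let $L=1$.

(a) If $\beta a^2\le1$, the minimum of (1) is attained and every minimiser is linearly disentangled. Over this class of distributions the constant $1$ cannot be increased.

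(b) Suppose also that each factor is symmetric with support $[-a,a]$. Then the same conclusion holds whenever

$$\beta\,(a^2-\sigma^2)<3 .$$

If $\beta(a^2-\sigma^2)\ge3$ and $n_1\ge2k$, there is an entangled minimiser.

Columns of common length $d$ are covered by replacing $e$ with $de$. Neither threshold depends on the number of factors or grows stricter with width.

**Intuition.** One neuron can carry a factor if its baseline keeps it above zero. Two ON/OFF neurons can carry it with no baseline, but they need two sets of input and output weights. After optimal scaling these options cost $2\sqrt{1+\beta(a^2+\sigma^2)}$ and $2\sqrt{4+2\beta\sigma^2}$. The baseline is smallest along the factor axes, while an ON/OFF pair costs the same in every direction. Disentanglement is therefore forced exactly when the single neuron is cheaper. The corrigendum's counterexample has free input weights, which corresponds to $\beta\to\infty$.

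## 3 Disentanglement in deep networks

Theorem 1 has one hidden layer, independent factors of equal scale, and exact orthogonality. Our main theorem drops all three.

Suppose the support of $e$ is a box $\Omega=\prod_i[\alpha_i^-,\alpha_i^+]$ with $\alpha_i^-<\alpha_i^+$. Let

$$c_i=\min\big\{\mathbb E(e_i-\alpha_i^-)^2,\ \mathbb E(e_i-\alpha_i^+)^2\big\}.$$

This is the least activity of a nonnegative affine neuron with slope $\pm1$ in factor $i$. For $D,D'$ of rank $k$, set

$$t_{0i}=1/\big((D^\top D)^{-1}\big)_{ii},\qquad t_{Ni}=(D'^\top D')_{ii},$$

and let $t_{1i},\dots,t_{Li}>0$ minimise

$$F_i=\sum_{l=1}^N\frac{t_{li}}{t_{l-1,i}}+\beta c_i\sum_{l=1}^Lt_{li}. \tag{2}$$

Write $\mathcal L^\star=\sum_i\min F_i$. Finally, let $\mu$ be the largest absolute cosine between two distinct columns of $D$, or two distinct columns of $D'$.

**Theorem 2.** Let $e$ have any distribution whose support is such a box, and let $\kappa\ge1$. There is $\beta_0>0$, depending only on this distribution and on $\kappa$, with the following property. Suppose that all columns of $D$ and $D'$ have length in $[1/\kappa,\kappa]$, and that

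$$0<\beta\le\beta_0,\qquad\mu\le\beta_0\beta .$$

Then, for every depth $L$ and all widths $n_l\ge k$, the minimum of (1) is attained and equals $\mathcal L^\star$, and every minimiser is linearly disentangled. In layer $l$ of a minimiser, the squared slopes of the neurons coding for factor $i$ sum to $t_{li}$. In particular, every layer represents every factor.

Since $\mu$ may be positive, the theorem covers random mixtures. Fix $\kappa=2$ and $\beta\le\beta_0$. If $D$ and $D'$ have $m$ rows of independent $\mathcal N(0,1/m)$ entries, the hypotheses hold with probability tending to one as $m\to\infty$, and disentanglement is then exact.

**Intuition.** When a neuron is silent, its weights are paid for but carry no signal. Let $w$ be the largest weight energy wasted at any input. A nonlinear effect must enter a switching neuron through one weight and leave through another, each of size at most $\sqrt w$. It can therefore save activity of order $w$ only. The saving $\beta w$ and the cost $w$ have the same order in $w$, so for small $\beta$ the optimum has $w$ exactly zero.

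Depth is the main obstacle, since many layers can amplify a tiny nonlinearity. However, the optimal activity decays as the inverse square of the distance from the nearer end of the network. By the time a nonlinearity has been amplified, there is too little activity left to save.

The assumptions on $\mu$ and on the support both have a role.

**Theorem 3.**

(a) Let the factors be independent and uniform on $[-a,a]$. Let $D$ have rank $k$, and let $D'$ have nonzero orthogonal columns. If $|((D^\top D)^{-1})_{12}|>\beta a^2$, then no linearly disentangled network minimises (1), whatever the depth and widths.

(b) Let the factors be independent and nonconstant, each taking finitely many values, and let $D=D'=I$. For every $\beta>0$, if $L$ and $n_L$ are large enough, no disentangled network minimises (1).

For $k=2$ and unit columns, part (a) applies as soon as $\mu\ge\beta a^2$. The tolerance $\mu=O(\beta)$ in Theorem 2 is therefore of the optimal order at every depth.

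## 4 Discussion

**What each constraint does.** Weight energy makes the optimal network affine on the data. Nonnegativity and activity energy then align its neurons with the factors. An arbitrarily weak activity cost suffices for orthogonal mixtures, while a strong one can make rectification worthwhile and remove the preference for the axes. For factors uniform on an interval of length one, Theorem 1(b) places this transition at $\beta=18$.

**Mixed selectivity.** The results give three routes to entangled optima for independent factors: expensive activity, non-orthogonal mixing, and discrete factors in a very deep network. In the last case the network packs all factors into one neuron and unpacks them at the end.

**What remains open.** The constant $\beta_0$ from our proof is small and deteriorates with $k$. We do not know whether a threshold independent of $k$, as in Theorem 1, holds at all depths. Our results concern global minimisers, exact prediction, and data that are linear in the factors. They do not address training dynamics or nonlinearly mixed data.

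## 5 Conclusion

We proved that weight energy and a weak activity cost disentangle every hidden layer of a ReLU network, with a threshold that is uniform in depth and width. In this regime the linearity assumed by the earlier theory is a property of the optimum.

## A Appendix

### A.1 Definitions

**Disentanglement.** A network is *disentangled* if, on the support of $e$, each hidden neuron is a function of at most one factor. Otherwise it is *entangled*. Constant neurons are allowed, and several neurons may share a factor. By continuity, an exact network outputs $D'e$ on the whole support.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $M^+$ for the pseudoinverse. For a square matrix $K$, and a matrix $M$ with $k$ columns,

$$\operatorname{off}(K)=\sum_{i\ne i'}|K_{ii'}|,\qquad\chi(M)=\sum_j\sum_{i\ne i'}|M_{ji}M_{ji'}| .$$

Thus $\operatorname{off}(M^\top M)\le\chi(M)$, and $\chi(M)=0$ exactly when each row of $M$ has at most one nonzero entry.

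**Regular points.** Once the activation pattern of the earlier layers is fixed, each preactivation is affine in $e$. The zero sets of the nonconstant functions arising in this way are finitely many hyperplanes. A point of the open box is *regular* if it lies on none of them. By induction over layers, the set of active neurons is constant near a regular point.

### A.2 Related work

#### A.2.1 Linear disentanglement

The linear theorem is Theorem 2 of Whittington et al. (2023). Its mechanism is that a mixed neuron needs a larger bias. Dorrell et al. (2025) include an input-weight cost and show that the shape of the support matters more than independence. Dorrell et al. (2026) treat general linear mixing. These modularity theorems all assume one affine hidden layer. Our Lemma 2 is a version of the bias argument that tolerates nonlinear responses, and its case $\rho=0$ is theirs.

#### A.2.2 Nonlinear disentanglement

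Dorrell et al. (2026) also analyse when a single variable is split into ON and OFF channels, and give a convex formulation of wide one-hidden-layer ReLU networks. Zhou and Klindt (2026) prove axis alignment for nonlinear encoders in a classification model with exactly as many neurons as factors. There the read-out determines the code linearly. Spare neurons, which the corrigendum's counterexample exploits, are unrestricted here. To our knowledge, disentanglement of all layers of a deep network under these constraints was previously supported only by simulations.

#### A.2.3 Weight energy

Jacot (2023a,b) bounds the weight energy of a deep network through its Jacobian at one input, and shows that most weight matrices of a low-energy network are close to rank-$k$ partial isometries. Our identity (10) is a weighted, factor-by-factor form of his log-determinant argument. The additional steps are to compare Jacobians at two inputs to second order, and to set the result against activity uniformly in depth. The one-neuron construction in Theorem 3(b) is also from Jacot (2023a). Splitting a ReLU into even and odd parts, and grouping neurons by their kinks, are standard tools for shallow networks (Ongie et al., 2020; Dereich and Kassing, 2021).

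### A.3 Details of derivations

#### A.3.1 Proof of disentanglement with one hidden layer

**Proof of Theorem 1.** Let $u_j$ be the rows of $W_1D$ and $v_j$ the columns of $D^\top W_2$. The hidden neurons are $z_j=(u_j^\top e+b_j)_+$. On the support, $\sum_jv_jz_j-e$ is constant. Also

$$\mathcal L\ge\sum_j\big(\|v_j\|^2+\|u_j\|^2+\beta\,\mathbb Ez_j^2\big). \tag{3}$$

Put $\nu^2=1+\beta(a^2+\sigma^2)$. The $k$ neurons $\nu^{-1/2}(e_i+a)$ give an exact network with loss $2k\nu$.

*Part (a).* Let $\zeta$ be uniform on the vertices $\{-a,a\}^k$, which lie in the support by independence. For one neuron $z=(u^\top e+b)_+$, define

$$p=\mathbb E[z(\zeta)\zeta]/a^2,\qquad q=\mathbb E[z(e)e]/\sigma^2 .$$

The odd part $o(\zeta)=\frac12(z(\zeta)-z(-\zeta))$ satisfies $|o|\le|u^\top\zeta|$ and $2|o|\le|u^\top\zeta|+b_+$. Bessel's inequality gives $a\|p\|\le\|o\|_{L^2}$. Hence

$$\delta:=\|u\|-\|p\|\ge0,\qquad b_+\ge a(\|p\|-\delta).$$

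By Jensen's inequality $\mathbb Ez\ge b_+$, so

$$(\mathbb Ez)^2\ge2a\|p\|\,\mathbb Ez-a^2\|p\|^2\ge a^2\|p\|^2-2a^2\|p\|\delta .$$

We also have $\|u\|^2\ge\|p\|^2+2\|p\|\delta$. Bessel's inequality gives $\operatorname{Var}z\ge\sigma^2\|q\|^2$, with equality only if $z$ is affine on the support. Since $\beta a^2\le1$, these bounds and convexity give

$$\|u\|^2+\beta\,\mathbb Ez^2\ge(1+\beta a^2)\|p\|^2+\beta\sigma^2\|q\|^2\ge\nu^2\|r\|^2,$$

where $r=\big((1+\beta a^2)p+\beta\sigma^2q\big)/\nu^2$.

Exactness gives $\sum_jv_jp_j^\top=\sum_jv_jq_j^\top=I$, and so $\sum_jv_j^\top r_j=k$. By (3), $\mathcal L\ge2\nu\sum_jv_j^\top r_j=2k\nu$. Equality forces every neuron to be affine on the support.

For any $\beta$, an affine neuron with slope $m$ has $m=p$, so $\|m\|\le\|u\|$. Nonnegativity at the vertices gives $\mathbb Ez\ge a\|m\|_1$. Its term in (3) is therefore at least

$$2\nu\|v\|\|m\|+\beta a^2\big(\|m\|_1^2-\|m\|^2\big). \tag{4}$$

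An exact network of affine neurons has $\sum_jv_j^\top m_j=k$. It thus has $\mathcal L\ge2k\nu$, with equality only if each slope has at most one nonzero entry. This proves the first claim.

For sharpness, rescale to $a=1$, let $\beta>1$ and $n_1\ge2k$, and let the factors be symmetric on $\{-1,0,1\}$. With $b=1/\beta$,

$$(e_i+b)_+-(b-e_i)_+=(1+b)e_i$$

on the support. Optimally scaled, this pair costs $4\sqrt{1+\beta\,\mathbb E(e_i+b)_+^2}\,/(1+b)$. As $\sigma\to0$ this tends to $4\sqrt{\beta/(1+\beta)}$, while $2\nu$ tends to the strictly larger $2\sqrt{1+\beta}$. So for small $\sigma$ no network of affine neurons is optimal.

*Part (b).* A neuron is affine on the box unless $u_j\ne0$ and its kink meets the open box. Group the non-affine neurons by their kink $\{u^\top e=t\}$, where $\|u\|=1$. A group contributes

$$w_+(u^\top e-t)_++w_-(t-u^\top e)_+$$

to $\sum_jv_jz_j$, where $w_\pm$ is the sum of $\|u_j\|v_j$ over the neurons of the corresponding orientation. The total is differentiable at a point of the open box lying on this kink and no other. Hence $w_-=-w_+$, and the group contributes $w_+(u^\top e-t)$.

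The function $f(t)=\sqrt{1+\beta\,\mathbb E(u^\top e-t)_+^2}$ is convex. Since $u^\top e$ is symmetric, the group's terms in (3) sum to at least

$$2\|w_+\|\big(f(t)+f(-t)\big)\ge4\|w_+\|f(0)=2\nu'\|w_+\|,\qquad\nu'^2=4+2\beta\sigma^2 .$$

Taking the trace of the linear part of $\sum_jv_jz_j$ gives

$$k\le\sum_{\text{affine }j}\|v_j\|\|m_j\|+\sum_{\text{groups}}\|w_+\| .$$

Together with (4), this shows $\mathcal L\ge2k\min(\nu,\nu')$.

Now $\nu<\nu'$ exactly when $\beta(a^2-\sigma^2)<3$. In that case any group costs strictly more than $2\nu\|w_+\|$, because its cost is positive and at least $2\nu'\|w_+\|$. A minimiser therefore has no groups, and by (4) it is linearly disentangled.

If $\nu'\le\nu$, take any orthonormal basis $u_1,\dots,u_k$. The $2k$ neurons $(\pm u_i^\top e)_+$, optimally scaled, attain $2k\nu'$. A basis that is not aligned with the axes gives an entangled minimiser. ∎

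#### A.3.2 Proof that the activity profile decays away from the input and output

The next four subsections, including this one, prove Theorem 2. Throughout, $C$ is a positive constant that may change between occurrences. It depends only on $\kappa$ and the distribution of $e$, including $k$. **It never depends on the depth, the widths, $\beta$ or $\mu$.**

Take $\beta_0\le1/(2k)$, so that $\mu\le\beta\le1/(2k)$. The Gram matrices of the normalised columns of $D$ and $D'$ are then within $k\mu\le\frac12$ of $I$ in operator norm, and their inverses are within $2k\mu$ of $I$. In particular $D$ and $D'$ have rank $k$, and $t_{0i},t_{Ni}\in[1/C,C]$.

The function (2) is strictly convex and coercive in the variables $\log t_{li}$, so it has a unique minimiser. Put $g_{li}=t_{li}/t_{l-1,i}$ and $\gamma_{li}=\beta c_it_{li}$. Stationarity reads

$$g_{l+1,i}-g_{li}=\gamma_{li}\qquad(1\le l\le L). \tag{5}$$

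**The reference network.** Let $\alpha_i$ be an endpoint attaining $c_i$. Give layer $l$ the neurons $\sqrt{t_{li}}\,|e_i-\alpha_i|$, which are affine on $\Omega$, and leave the others silent. Let $M_l$ be the matrix of slopes, with $M_0=D$ and $M_N=D'$. The weights $W_l=M_lM_{l-1}^+$, with suitable biases, realise these activities and satisfy $\|W_l\|_F^2=\sum_ig_{li}$. This exact network has loss $\mathcal L^\star$.

Define

$$h=\Big(\max_i\max(\gamma_{0i},\gamma_{Ni})\Big)^{-1/2},\qquad d_l=\min(l,N-l),\qquad\omega_l=(d_l+h)^{-2}.$$

Then $\beta/C\le h^{-2}\le C\beta$, so we can make $h$ as large as needed by decreasing $\beta_0$.

**Lemma 1.** If $h\ge12$, then for all $l,i,j$,

$$\gamma_{li}\le12\,\omega_l,\qquad t_{li}\le Ct_{lj},\qquad 1/C\le g_{li}\le C .$$

**Proof.** Suppose a positive sequence $v_0,\dots,v_N$ satisfies $v_{l+1}/v_l-v_l/v_{l-1}\le v_l$ for $1\le l\le L$. If $\gamma_{li}/v_l$ is largest at an interior index $l$, then $g_{l+1,i}\le v_{l+1}/v_l$ and $g_{li}\ge v_l/v_{l-1}$. By (5), $\gamma_{li}\le v_l$. Hence

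$$\max_l\gamma_{li}/v_l\le\max\{1,\ \gamma_{0i}/v_0,\ \gamma_{Ni}/v_N\}.$$

Taking $v_l=\gamma_{lj}$ proves the second claim.

For the first, take $v_l=3/q_l^2$ with $q_l=(l+h)(N-l+h)/(N+2h)$. Direct calculation gives

$$q_0=q_N\le h,\qquad q_l\ge\tfrac12(d_l+h)\ge6,\qquad|q_{l+1}-q_l|\le1,\qquad q_{l-1}q_{l+1}\ge q_l^2-1 .$$

Consequently

$$\frac{v_{l+1}}{v_l}-\frac{v_l}{v_{l-1}}=\frac{q_l^4-q_{l-1}^2q_{l+1}^2}{q_l^2q_{l+1}^2}\le\frac2{q_{l+1}^2}\le v_l .$$

As $v_0=v_N\ge h^{-2}$, we obtain $\gamma_{li}\le v_l\le12\omega_l$.

Finally, $g_{li}$ increases with $l$, by a total of $\sum_{l=1}^L\gamma_{li}\le24/h$. Its geometric mean $(t_{Ni}/t_{0i})^{1/N}$ lies in $[1/C,C]$, which gives the upper bound. For the lower bound it suffices to bound $g_{1i}$. Suppose $g_{1i}<\frac12$, and let $s$ be the last index with $g_{si}<\frac12$. Then $\sum_{l=1}^{s}\gamma_{li}\le2\gamma_{1i}=2\gamma_{0i}g_{1i}\le g_{1i}$. If $s<N$, (5) gives $\frac12\le g_{s+1,i}\le2g_{1i}$. If $s=N$, it gives $1/C\le g_{Ni}\le2g_{1i}$. ∎

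Each value of $d_l$ occurs at most twice. Comparison with an integral gives, for every $\delta\ge0$,

$$\sum_{l:\,d_l>\delta}\omega_l\le\frac C{\delta+h},\qquad\sum_{l:\,d_l>\delta}\omega_l\sqrt{d_l}\le\frac C{\sqrt{\delta+h}} . \tag{6}$$

#### A.3.3 Proof that a nearly affine layer saves little activity

**Lemma 2.** Let $z:\Omega\to[0,\infty)^n$ be continuous and piecewise affine, and let $M\in\mathbb R^{n\times k}$ have rows $m_j$. Suppose that, away from finitely many hyperplanes,

$$\sum_j\|m_j\|\,\|\nabla z_j(e)-m_j\|\le\rho .$$

Then

$$\mathbb E\|z\|^2\ge\sum_ic_i(M^\top M)_{ii}+\chi(M)/C-C\rho .$$

**Proof.** Put $r_j(e)=z_j(e)-m_j^\top e$. Integrating along segments and using continuity,

$$\sum_j\|m_j\|\,|r_j(e)-r_j(v)|\le\rho\operatorname{diam}\Omega\qquad\text{for all }e,v\in\Omega .$$

Let $v_j$ be a vertex of $\Omega$ minimising $m_j^\top e$, and set

$$\ell_j(e)=m_j^\top(e-v_j)=\sum_i|M_{ji}|\,|e_i-v_{ji}| .$$

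Then $0\le\ell_j\le\|m_j\|\operatorname{diam}\Omega$. Since $z_j(v_j)\ge0$, we have $z_j(e)\ge\ell_j(e)-|r_j(e)-r_j(v_j)|$. Hence

$$z_j^2\ge2z_j\ell_j-\ell_j^2\ge\ell_j^2-2\ell_j\,|r_j(e)-r_j(v_j)| .$$

Summing over $j$, grouped by the $2^k$ possible vertices, gives

$$\|z\|^2\ge\sum_j\ell_j^2-2^{k+1}(\operatorname{diam}\Omega)^2\rho .$$

Now expand $\mathbb E\ell_j^2$. Its diagonal terms are at least $c_iM_{ji}^2$. The finitely many cross moments $\mathbb E\big[|e_i-\alpha_i^\pm|\,|e_{i'}-\alpha_{i'}^\pm|\big]$ are all positive, because the open box has positive probability. This gives the term $\chi(M)/C$. ∎

#### A.3.4 Proof that an efficient network is nearly affine

Fix any exact network with $\mathcal L\le\mathcal L^\star$, and put $T_l=\operatorname{diag}(t_{l1},\dots,t_{lk})$.

**Step 1: making the input and output diagonal.** Define

$$\widetilde W_1=W_1DT_0^{-1/2},\qquad\widetilde W_N=T_N^{1/2}D'^+W_N .$$

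With these weights, and the output bias transformed accordingly, the network maps $T_0^{1/2}e$ to $T_N^{1/2}e$ and has the same hidden activity. Call its loss $\widetilde{\mathcal L}$. We have

$$\|W_1\|_F^2\ge\|W_1DD^+\|_F^2=\operatorname{tr}(\Gamma\,\widetilde W_1^\top\widetilde W_1),\qquad\Gamma=T_0^{1/2}(D^\top D)^{-1}T_0^{1/2},$$

$$\|W_N\|_F^2\ge\|D'D'^+W_N\|_F^2=\operatorname{tr}(\Gamma'\,\widetilde W_N\widetilde W_N^\top),\qquad\Gamma'=T_N^{-1/2}D'^\top D'\,T_N^{-1/2}.$$

Both $\Gamma$ and $\Gamma'$ have unit diagonal and off-diagonal entries of size at most $C\mu$. Therefore

$$\mathcal L\ge\widetilde{\mathcal L}-C\mu\xi,\qquad\xi=\operatorname{off}(\widetilde W_1^\top\widetilde W_1)+\operatorname{off}(\widetilde W_N\widetilde W_N^\top). \tag{7}$$

For the rest of the proof of Theorem 2, $W_1$ and $W_N$ denote the new weights.

**Step 2: an identity for the excess loss.** At a regular point let $J_l=\partial z_l/\partial e$. Then $J_l=S_lW_lJ_{l-1}$, where $S_l$ is the diagonal projector onto the active neurons and $S_N=I$. Since the network is exact on the whole box, $J_N=T_N^{1/2}$, and so every $J_l$ has rank $k$.

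Write $J_l=Q_lT_l^{1/2}X_l$ by QR factorisation, where $Q_l$ has orthonormal columns and $X_l$ is upper triangular with positive diagonal. Then $X_0=X_N=I$. Put

$$P_l=Q_lQ_l^\top,\qquad A_l=P_lW_lP_{l-1},\qquad B_l=W_l-A_l,\qquad U_l=X_lX_{l-1}^{-1}.$$

Here $B_l$ is the wasted part of the weights, and $\|W_l\|_F^2=\|A_l\|_F^2+\|B_l\|_F^2$. Since $P_lS_l=S_lP_l=P_l$, we have $J_l=A_lJ_{l-1}$ and

$$A_l=J_lJ_{l-1}^+=Q_lT_l^{1/2}U_lT_{l-1}^{-1/2}Q_{l-1}^\top . \tag{8}$$

Let $\psi(u)=u^2-1-2\log u\ge(u-1)^2$ and $\phi_{li}=2\log(X_l)_{ii}$. Define

$$\theta_l=\|B_l\|_F^2+\sum_{i<j}\frac{t_{li}}{t_{l-1,j}}(U_l)_{ij}^2+\sum_ig_{li}\,\psi\big((U_l)_{ii}\big).$$

By Lemma 1,

$$\|B_l\|_F^2\le\theta_l,\qquad\|U_l-I\|_F^2\le C\theta_l . \tag{9}$$

By (8), $\|W_l\|_F^2=\theta_l+\sum_ig_{li}(1+\phi_{li}-\phi_{l-1,i})$. Sum by parts, using (5) and $\phi_{0i}=\phi_{Ni}=0$. At every regular point this gives

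$$\widetilde{\mathcal L}-\mathcal L^\star=\sum_{l=1}^N\theta_l-\sum_{l=1}^L\Delta_l,\qquad\Delta_l=\sum_i\gamma_{li}(1+\phi_{li})-\beta\,\mathbb E\|z_l\|^2 . \tag{10}$$

There are finitely many activation patterns, so $\sum_l\theta_l$ attains its maximum $\theta$ over regular points at some $e^*$. An asterisk denotes evaluation at $e^*$. By (7) and (10),

$$0\ge\mathcal L-\mathcal L^\star\ge\theta-\sum_{l=1}^L\Delta_l^*-C\mu\xi . \tag{11}$$

**Step 3: $\theta$ is small.** For $u>0$ we have $|2\log u|\le\psi(u)+2\sqrt{\psi(u)}$. For $u\ge1$ this follows from $\log u\le u-1$. For $u<1$ it follows from $-2\log u=\psi(u)+1-u^2\le\psi(u)+2(1-u)$.

Summing the increments of $\phi_{li}$ from the nearer end of the network and applying Cauchy–Schwarz gives $|\phi_{li}|\le C(\theta+\sqrt{d_l\theta})$. Discarding the activity term in $\Delta_l^*$,

$$\Delta_l^*\le C\omega_l\big(1+\theta+\sqrt{d_l\theta}\big). \tag{12}$$

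Also $\xi\le C(1+\theta)$ by (8) and (9), and $\mu\le\beta\le C/h^2$. So (11) and (6) give

$$\theta\le C(1+\theta)/h+C\sqrt{\theta/h}.$$

For large $h$ this implies $\theta\le C/h$. We may therefore assume that $\theta\le1$, and that $\|U_l-I\|\le\frac12$ in every layer at every regular point.

It follows that $\|U_l^{\pm1}\|\le\exp(C\sqrt{\theta_l})$. Since $X_l=U_l\cdots U_1=U_{l+1}^{-1}\cdots U_N^{-1}$, Cauchy–Schwarz gives $\|X_l^{\pm1}\|\le\exp(C\sqrt{d_l\theta})$.

Write $E_l$ for any quantity of the form $C\exp(C\sqrt{d_l\theta})$. A product of a bounded number of these has the same form. Since $\theta\le1$, we may also replace $E_{l-1}$ by $E_l$ in upper bounds. With $\tau_l=t_{l1}$, Lemma 1 and (8) give, at every regular point,

$$\|J_l\|\le\tau_l^{1/2}E_l,\qquad\|J_l^+\|\le\tau_l^{-1/2}E_l,\qquad\|A_l^+\|\le C,\qquad\|W_l\|\le C . \tag{13}$$

**Step 4: comparing two inputs.** The essential feature of the next bound is that it is linear in $\theta$, although the wasted weights can have size $\sqrt\theta$.

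**Lemma 3.** Let $1\le l\le L$, and let $m_j$ be the rows of $J_l^*$. At every regular point,

$$\sum_j\|m_j\|\,\|\nabla z_{lj}-m_j\|\le\tau_l\,\theta\,E_l .$$

**Proof.** For $1\le s\le N$ put $\eta_s=\|B_s\|_F+\|B_s^*\|_F$. Then $\sum_s\eta_s^2\le4\theta$, and $A_s-A_s^*=B_s^*-B_s$ has Frobenius norm at most $\eta_s$. The identities

$$(I-P_s)P_s^*=(I-P_s)(A_s^*-A_s)(A_s^*)^+,$$

$$P_{s-1}(I-P_{s-1}^*)=A_s^+(A_s-A_s^*)(I-P_{s-1}^*)$$

and (13) give

$$\|(I-P_s)P_s^*\|_F+\|(I-P_{s-1}^*)P_{s-1}\|_F\le C\eta_s . \tag{14}$$

Because $P_sB_sP_{s-1}=0$ and $P_s^*B_s^*P_{s-1}^*=0$,

$$P_s^*(A_s-A_s^*)P_{s-1}=P_s^*B_s^*(I-P_{s-1}^*)P_{s-1}-P_s^*(I-P_s)B_sP_{s-1}.$$

By (14), this matrix has Frobenius norm at most $C\eta_s^2$.

Let $Y_s=(J_s^*)^+J_s$, so that $Y_0=Y_N=I$. Since $(J_s^*)^+A_s^*=(J_{s-1}^*)^+$,

$$Y_s-Y_{s-1}=(J_s^*)^+\,P_s^*(A_s-A_s^*)P_{s-1}\,J_{s-1}.$$

By (13) and $\tau_{s-1}\le C\tau_s$, this has Frobenius norm at most $\eta_s^2E_s$. Summing from the nearer end gives $\|Y_s-I\|_F\le\theta E_s$ for $0\le s\le N$.

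The difference between the preactivation Jacobians of layer $l$ is

$$W_l(J_{l-1}-J_{l-1}^*)=W_lJ_{l-1}^*(Y_{l-1}-I)+B_l^*(I-P_{l-1}^*)P_{l-1}J_{l-1}.$$

By (13), (14) and the bound on $Y_{l-1}$, it has Frobenius norm at most $\tau_l^{1/2}\theta E_l$.

Now divide the neurons of layer $l$ into three classes.

- Neurons silent at $e^*$ have $m_j=0$ and contribute nothing.
- For neurons active at both points, $\nabla z_{lj}-m_j$ is a row of the last displayed matrix. By Cauchy–Schwarz they contribute at most $\|J_l^*\|_F\,\tau_l^{1/2}\theta E_l\le\tau_l\theta E_l$.
- Neurons active only at $e^*$ contribute $\|(I-S_l)J_l^*\|_F^2$. Since $(I-S_l)P_l=0$, this is at most $\|(I-P_l)P_l^*\|_F^2\,\|J_l^*\|^2\le\tau_l\theta E_l$.

Adding the three contributions proves the lemma. ∎

#### A.3.5 Proof of disentanglement at every depth

**Proof of Theorem 2.** We continue with the network of Appendix A.3.4 and put $\chi_l=\chi(J_l^*)$. The QR factorisation gives

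$$(J_l^{*\top}J_l^*)_{ii}\ge t_{li}\exp(\phi_{li}^*)\ge t_{li}(1+\phi_{li}^*).$$

Apply Lemma 2 with $M=J_l^*$ and the value of $\rho$ from Lemma 3. Since $\beta\tau_l\le C\omega_l$ by Lemma 1,

$$\Delta_l^*\le C\omega_l\,\theta\exp\big(C\sqrt{d_l\theta}\big)-\beta\chi_l/C . \tag{15}$$

We next bound $\xi$. Let $K_l=J_l^{*\top}J_l^*$. As $P_0=P_N=I$, equation (8) gives

$$W_1^\top W_1=T_0^{-1/2}K_1T_0^{-1/2}+B_1^{*\top}B_1^*,\qquad W_NW_N^\top=T_N^{1/2}K_L^{-1}T_N^{1/2}+B_N^*B_N^{*\top}.$$

Let $\bar K$ be the diagonal part of $K_L$. Because $d_L=1$ and $\tau_L\ge1/C$, (13) gives $\|\bar K^{-1}\|\le\|K_L^{-1}\|\le C$. The identity

$$K_L^{-1}-\bar K^{-1}=K_L^{-1}(\bar K-K_L)\bar K^{-1}$$

then gives $\operatorname{off}(K_L^{-1})\le C\chi_L$. Hence

$$\xi\le C(\theta+\chi_1+\chi_L). \tag{16}$$

Fix $\Lambda\ge1$. Call a hidden layer *near* if $d_l\theta\le\Lambda$, and *far* otherwise. Layers $1$ and $L$ are near, since $\theta\le1$. By (15) and (6),

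$$\sum_{\rm near}\Delta_l^*\le\frac{C\exp(C\sqrt\Lambda)}h\,\theta-\frac\beta C\sum_{\rm near}\chi_l .$$

There are no far layers if $\theta=0$. Otherwise, (12) and (6) with $\delta=\Lambda/\theta$ give

$$\sum_{\rm far}\Delta_l^*\le\frac{C\theta}\Lambda+C\sqrt\theta\sqrt{\frac\theta\Lambda}\le\frac{C\theta}{\sqrt\Lambda}.$$

Substituting these bounds and (16) into (11),

$$0\ge\mathcal L-\mathcal L^\star\ge\Big(1-\frac C{\sqrt\Lambda}-\frac{C\exp(C\sqrt\Lambda)}h-C\mu\Big)\theta+\Big(\frac\beta C-C\mu\Big)\sum_{\rm near}\chi_l .$$

Choose $\Lambda$ so that $C/\sqrt\Lambda\le\frac14$. Then choose $\beta_0$ so small that both brackets are positive. This is possible because $h^{-2}\le C\beta_0$ and $\mu\le\beta_0\beta$. Neither choice involves the depth or the widths.

It follows that $\theta=0$. Hence all layers are near, all $\chi_l$ vanish, and $\mathcal L=\mathcal L^\star$. The network was an arbitrary exact one with $\mathcal L\le\mathcal L^\star$, so $\mathcal L^\star$ is the minimum, and the reference network attains it.

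Since $\theta$ was a maximum over regular points, $B_l=0$ and $U_l=I$ at all of them. Thus $J_l=W_lJ_{l-1}$ does not depend on the point, and by continuity $z_l$ is affine on $\Omega$. As $\chi_l=0$, each row of its slope matrix has at most one nonzero entry. Finally $X_l=I$ gives $J_l^\top J_l=T_l$, which is the statement about squared slopes. ∎

#### A.3.6 Proof that the conclusion fails for oblique mixtures and discrete factors

**Proof of Theorem 3(a).** Consider a linearly disentangled exact network with slope matrices $M_l$, where $M_0=D$ and $M_N=D'$. These have rank $k$, and $K_l=M_l^\top M_l$ is diagonal for $l\ge1$. At a regular point $M_l=S_lW_lM_{l-1}$, so

$$\|W_l\|_F^2\ge\|M_lM_{l-1}^+\|_F^2=\operatorname{tr}(K_lK_{l-1}^{-1}).$$

Together with Lemma 2 at $\rho=0$, this bounds the loss below by $\sum_iF_i$ evaluated at the diagonal entries of $K_1,\dots,K_L$. Hence $\mathcal L\ge\mathcal L^\star$.

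The reference network has loss $\mathcal L^\star$ for any $D,D'$ of rank $k$. Take $\alpha_i=-a$, and replace its first neuron in layer $1$ by

$$\sqrt{t_{11}}\,(e_1+se_2+a+a|s|),$$

which is nonnegative on the box. Reset $W_1=M_1D^+$, $W_2=M_2M_1^+$ and their biases, so that all later layers are unchanged. Since $K_2$ is diagonal, $\|W_2\|_F^2$ changes by $O(s^2)$. The total change in loss is

$$2t_{11}\Big(s\,\big((D^\top D)^{-1}\big)_{12}+\beta a^2|s|\Big)+O(s^2).$$

This is negative for small $s$ of the appropriate sign. ∎

**Proof of Theorem 3(b).** Choose support points $e^0,e^1,\dots,e^k$ such that $e^i$ differs from $e^0$ in coordinate $i$ only. In a disentangled exact network, put $\delta_{li}=z_l(e^i)-z_l(e^0)$. For each $l$ these $k$ vectors are nonzero and have disjoint supports. The ReLU is $1$-Lipschitz, so $\|\delta_{li}\|\le\|W_l\delta_{l-1,i}\|$. Hence

$$\sum_{l=1}^N\|W_l\|_F^2\ge\sum_{i=1}^k\sum_{l=1}^N\frac{\|\delta_{li}\|^2}{\|\delta_{l-1,i}\|^2}\ge kN,$$

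by the inequality of arithmetic and geometric means and $\delta_{Ni}=\delta_{0i}$.

For comparison, choose an affine function $f$ that is nonnegative and injective on the finite support, scaled so that $\beta\,\mathbb Ef^2\le\frac12$. Compute $f$ with one neuron in layer $1$, and copy it with unit weights up to layer $L-1$. If $n_L$ is at least the size of the support, layer $L$ and the read-out can recover $e$ from $f$ by piecewise affine interpolation, with weights independent of $L$. This exact network has loss at most $\frac32L+O(1)$, which is less than $kN$ for large $L$. ∎
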